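\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\red{\hfill $\lhd$}

\begin{document}
\title{Between Krasovskii and Shifted Passivity:\\ Plug-and-Play Classes of Fading-Memory Devices\\ on Incrementally Passive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

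\begin{abstract}
Krasovskii passivity and shifted passivity are two different conditions under which a nonlinear device can be safely connected to incrementally passive networks. We embed them in a family of conditions, called $\mu$-passivity, indexed by the probability measures $\mu$ on the interval $[0,\infty]$ of time lags. The lags $0$ and $\infty$ give the input-output forms of Krasovskii and shifted passivity. Consider smooth, globally Lipschitz devices that have a bounded output Hessian and have exponentially fading memory when terminated by a resistor. We prove that such a device is globally asymptotically stable with every smooth, globally Lipschitz, strictly incrementally passive network that has quadratically bounded storage and the same operating point, if and only if it is $\mu$-passive for some $\mu$. For necessity, a stabilizable linearization is enough: when no $\mu$ exists, a finite-dimensional monotone circuit sustains a periodic oscillation. Devices of the above class can be freely mixed on such networks if and only if they share one $\mu$, and the maximal families that can be mixed correspond bijectively to the measures $\mu$.
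\end{abstract}

\section{Introduction}
Passivity is valuable in networks because it can be checked one component at a time. For a nonlinear component with a nonzero operating point, it can be formulated in several ways. Incremental and differential passivity compare two trajectories~\cite{PM:08,Schaft:13}. Shifted passivity compares a trajectory with an equilibrium~\cite{JOG:07,HAP:11}. Krasovskii passivity, developed by Kawano, Kosaraju, and Scherpen~\cite{KKS} and known as $\delta$-passivity in population games~\cite{FS:13}, uses the time derivatives of the port variables.

In~\cite{KKS}, these four concepts are linked by implications, some of which construct a new output. Once a network is attached, however, the ports are fixed. Krasovskii and shifted passivity are then different properties that serve the same purpose. For instance, one distributed controller achieves output consensus under either of them~\cite{KCFS}. This raises three questions. Are there other properties that serve this purpose? Can devices with different properties share a network? Is any such property necessary?

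Converse passivity theorems are known for linear plants~\cite{CH:88,KS:18,KK}, and a non-passive nonlinear plant is known to supply unbounded energy to suitable passive environments~\cite{Stramigioli}. These results do not settle the questions, because a nonlinear plant need not be passive to be stable with every \emph{incrementally} passive environment. The closest results concern the necessity of Zames--Falb multipliers~\cite{ZF:68} for linear time-invariant plants. Necessity holds for enlarged classes of uncertainties~\cite{KhongSu,SSCK} and, in discrete time, after replication of the plant~\cite{KhSch}. It fails for the original Lur'e problem~\cite{Kh:26}. Common multipliers have also been proposed as sufficient small-signal plug-and-play certificates for converters~\cite{GCV:26}.

We answer the three questions for nonlinear devices by comparing a trajectory with its own shift by a lag $\tau\in[0,\infty]$. Averaging the resulting supply over a probability measure $\mu$ defines \emph{$\mu$-passivity}. We call a device \emph{regular} if it is smooth and globally Lipschitz, its output map has a bounded Hessian, and it has exponentially fading memory when terminated by some resistor. We call a network \emph{admissible} if it is smooth, globally Lipschitz, compatible with the operating point, and strictly incrementally passive with quadratically bounded storage. Networks may be dynamic and nonreciprocal. The contributions are these:
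\begin{itemize}
\item a regular device is globally asymptotically stable with every admissible network if and only if it is $\mu$-passive for some $\mu$ (Theorem~\ref{thm:single});
\item if a smooth device with a stabilizable linearization is $\mu$-passive for no $\mu$, then a circuit of linear storage elements and one monotone multiport resistor makes it oscillate periodically (Theorem~\ref{thm:nec});
\item regular devices can be mixed in any number on every admissible network if and only if they have a common $\mu$, and the maximal such families correspond bijectively to the measures $\mu$ (Theorem~\ref{thm:class});
\item the point masses at $0$ and $\infty$ give Krasovskii and shifted passivity in input-output form (Proposition~\ref{prop:ends}), and two scalar devices show that these two families cannot be mixed (Section~\ref{sec:ex}).
\end{itemize}

Several ingredients come from earlier work. In frequency terms, the measures $\mu$ describe even Zames--Falb multipliers and their limits. The comparison with a one-step shift is used in~\cite{KMC} to derive discrete-time Krasovskii passivity from incremental passivity. Convexification by distant time shifts is due to Megretski and Treil~\cite{MT:93}. Monotone interpolation of periodic signals appears in~\cite{SC}, and phase-shifted copies of a plant in~\cite{KhSch}. To the best of our knowledge, the equivalence for nonlinear devices and the classification are new.

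Section~\ref{sec:lag} introduces $\mu$-passivity and compares its instances. Section~\ref{sec:net} proves the stability theorem, its converse, and the classification. Section~\ref{sec:ex} gives the example, and Section~\ref{sec:con} closes the paper.

{\it Notation:} Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the $L^2(\bR)$ norm is $\|\cdot\|$, and $\|a\|_{H^1}^2=\|a\|^2+\|\dot a\|^2$. The Fourier transform of $a$ is $\hat a$. The mean of a periodic function is $\av a$. The symbol $\Delta$ denotes the difference between two solutions or two points, and $\delta_\tau$ is the unit mass at $\tau$. The constant $C$ may change from line to line; subscripts indicate additional dependence.

\section{Analysis of Lag Passivity}\label{sec:lag}
\subsection{Preliminaries}
A \emph{device} is a system
\begin{align}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),
\end{align}
with $x\in\bR^n$, $u,y\in\bR^m$, and smooth $f,h$, together with an equilibrium. All variables are deviations from that equilibrium, so $f(0,0)=0$ and $h(0)=0$. One plant at two operating points counts as two devices. Inputs are continuous.

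\begin{secdefn}\label{def:reg}
The device is \emph{regular} if the first derivatives of $f$ and the first and second derivatives of $h$ are bounded, and there are a symmetric $K\succ0$ and $C,\lambda>0$ such that, with $p:=u+Ky$, any two solutions satisfy
\begin{align}\label{eq:FM}
|\Delta x(t)|\le{}& Ce^{-\lambda(t-s)}|\Delta x(s)|\nonumber\\
&+C\int_s^te^{-\lambda(t-\sigma)}|\Delta p(\sigma)|\,d\sigma
\end{align}
for all $s\le t$. \red
\end{secdefn}

Given the derivative bounds, \eqref{eq:FM} holds if $\dot x=f(x,p-Kh(x))$ is contracting, uniformly in $p$, in a metric bounded above and below. The device itself may be lossless or unstable.

The device is connected to a network
\begin{align}\label{eq:net}
\dot z=F(z,y),\qquad v=G(z,y),\qquad u=-v.
\end{align}

\begin{secdefn}\label{def:adm}
The network is \emph{admissible} if $F,G$ are smooth, have bounded first derivatives, and vanish at the origin, and there are $\varepsilon,c>0$ such that any two of its solutions satisfy
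\begin{align}\label{eq:N}
\int_s^t\Delta v^\top\Delta y\ge\varepsilon\int_s^t\big(|\Delta z|^2+|\Delta y|^2\big)-c|\Delta z(s)|^2
\end{align}
for all $s\le t$. \red
\end{secdefn}

Inequality~\eqref{eq:N} follows from strict incremental passivity with a storage function between $0$ and $c|\Delta z|^2$. The basic example is a \emph{monotone circuit},
\begin{align}\label{eq:circuit}
M\dot z=-R_1(z,y),\qquad v=R_2(z,y).
\end{align}
Here $M\succ0$ is constant and symmetric. The map $R=(R_1,R_2)$ is smooth with bounded derivative, $R(0)=0$, and $R$ is strongly monotone: $\Delta R^\top\Delta\xi\ge\varepsilon|\Delta\xi|^2$ for $\xi=(z,y)$. The storage function $\Delta z^\top M\Delta z/2$ gives~\eqref{eq:N}. The circuit is \emph{memoryless} if $z$ is absent.

The change of ports $(u,y)\mapsto(K^{-1/2}u,K^{1/2}y)$ preserves admissibility and all supplies considered below. When analyzing a regular device, we therefore take $K=I$. By~\eqref{eq:FM}, each bounded continuous $p=u+y$ on $\bR$ determines a unique bounded solution. The scattering operator $\cS p:=u-y=p-2y$ is causal, commutes with time shifts, and satisfies $\cS0=0$ and
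\begin{align}\label{eq:S}
|\Delta(\cS p)(t)|\le|\Delta p(t)|+C\int_0^\infty e^{-\lambda s}|\Delta p(t-s)|\,ds.
\end{align}
In particular, $\cS$ is Lipschitz in the $L^2$ norm.

\subsection{Lag Passivity}
Define $D_0a=\dot a$, $D_\infty a=a$, and, for $0<\tau<\infty$,
\begin{align*}
(D_\tau a)(t)=(\tau^{-2}+1/2)^{1/2}\big(a(t+\tau)-a(t)\big).
\end{align*}
For $a,b\in H^1(\bR)$, put
\begin{align*}
\ip{a}{b}_\tau:=\int_\bR(D_\tau a)^\top D_\tau b\,dt=\frac1{2\pi}\int_\bR\psi_\tau\re(\hat a^*\hat b)\,d\omega,
\end{align*}
where $\psi_0=\omega^2$, $\psi_\infty=1$, and $\psi_\tau=(1+2\tau^{-2})(1-\cos\omega\tau)$. Since $0\le\psi_\tau\le\omega^2+2$,
\begin{align}\label{eq:bound}
|\ip{a}{b}_\tau|\le2\|a\|_{H^1}\|b\|_{H^1}.
\end{align}
By dominated convergence and the Riemann--Lebesgue lemma, $\tau\mapsto\ip ab_\tau$ is continuous on the compact interval $[0,\infty]$.

Let $\cM$ be the weak-$*$ compact set of Borel probability measures on $[0,\infty]$. For $\mu\in\cM$, write
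\begin{align*}
\ip ab_\mu:=\int\ip ab_\tau\,\mu(d\tau),\qquad\|a\|_\mu^2:=\ip aa_\mu.
\end{align*}

\begin{secdefn}
An \emph{excursion} of~\eqref{eq:sys} is a solution on $\bR$ with $x,u\in H^1(\bR)$; its output is then also in $H^1(\bR)$. The device is \emph{$\mu$-passive} if $\ip uy_\mu\ge0$ for every excursion. It is \emph{lag passive} if it is $\mu$-passive for some $\mu\in\cM$. \red
\end{secdefn}

For a regular device, excursions correspond to the signals $p\in H^1(\bR)$, and
\begin{align}\label{eq:scat}
4\ip uy_\mu=\|p\|_\mu^2-\|\cS p\|_\mu^2.
\end{align}

The frequency weight of $\ip{\cdot}{\cdot}_\mu$ is the continuous even function
\begin{align}\label{eq:LK}
\psi_\mu(\omega)={}&\mu(\{\infty\})+\mu(\{0\})\omega^2\nonumber\\
&+\int_{(0,\infty)}(1-\cos\omega\tau)(1+2\tau^{-2})\,\mu(d\tau).
\end{align}
This is the symmetric L\'evy--Khintchine formula. The function on the left uniquely determines the two coefficients and the measure on the right~\cite[Theorem~8.1]{Sato}. Hence distinct elements of $\cM$ have non-proportional weights.

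Let $Z_\mu$ be the zero set of $\psi_\mu$. It is empty if $\mu(\{\infty\})>0$ and contains $0$ otherwise. If $0\ne\zeta\in Z_\mu$, then $\mu$ is concentrated on the positive finite lags with $\zeta\tau\in2\pi\bZ$. Consequently,
\begin{align}\label{eq:per}
\psi_\mu(\omega+\zeta)=\psi_\mu(\omega)\qquad(\zeta\in Z_\mu).
\end{align}
Since $\psi_\mu\not\equiv0$, the set $Z_\mu$ is $\emptyset$, $\{0\}$, or $(2\pi/P_0)\bZ$ for some $P_0>0$. In the first two cases we set $P_0=1$.

For periodic signals with a common period, we use the notation $[a,b]_\tau:=\av\big((D_\tau a)^\top D_\tau b\big)$ and
\begin{align}\label{eq:perform}
[a,b]_\mu:=\int[a,b]_\tau\,\mu(d\tau)=\sum_\omega\psi_\mu(\omega)\re(a_\omega^*b_\omega),
\end{align}
where $a_\omega,b_\omega$ are the Fourier coefficients.

\subsection{Krasovskii Passivity and Shifted Passivity}
We use the definitions of~\cite{KKS} with fixed ports. The device is \emph{shifted passive} if $\dot S_S\le u^\top y$ for a $C^1$ function $S_S(x)\ge0$ vanishing at the origin. It is \emph{Krasovskii passive} if $\dot S_K\le\dot u^\top\dot y$ for a $C^1$ function $S_K(x,u)\ge0$ vanishing at the origin. These are the two extreme lags.

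\begin{secprop}\label{prop:ends}
A Krasovskii passive device is $\delta_0$-passive, and a shifted passive device is $\delta_\infty$-passive. A regular device is $\delta_0$-passive, respectively $\delta_\infty$-passive, if and only if
\begin{align}\label{eq:hard}
\int_{-\infty}^T\dot u^\top\dot y\ge0,\quad\text{respectively}\quad\int_{-\infty}^Tu^\top y\ge0,
\end{align}
for every excursion and every $T\in\bR$.
\end{secprop}
\begin{IEEEproof}
Excursions tend to zero as $t\to\pm\infty$, so integration of the dissipation inequalities proves the first claim. Letting $T\to\infty$ shows that~\eqref{eq:hard} is sufficient.

For necessity, keep $p$ up to time $T$, bring it linearly to zero on $[T,T+L]$, and leave it at zero. This gives a new excursion with the same past. Its supplies after $T$ satisfy
\begin{align*}
\int_T^\infty\dot u^\top\dot y&\le\frac14\int_T^\infty|\dot p|^2=\frac{|p(T)|^2}{4L},\\
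\int_T^\infty u^\top y&\le\frac14\int_T^\infty|p|^2\le\frac{L|p(T)|^2}{4}.
\end{align*}
Let $L\to\infty$ in the first case and $L\to0$ in the second.
\end{IEEEproof}

The inequalities~\eqref{eq:hard} are the input-output forms of the two properties. We do not claim that they yield $C^1$ storage functions.

\subsection{Lag Passivity and Shifted Passivity}
The seminorm $\|\cdot\|_\mu$ does not see the frequencies in $Z_\mu$, so $\mu$-passivity does not directly control them. We show that it nevertheless implies shifted passivity up to an error that can be absorbed in a stability proof. Two lemmas on periodic signals prepare for this.

\begin{seclem}\label{lem:per}
If a regular device is $\mu$-passive, then $[u,y]_\mu\ge0$ for every smooth periodic solution.
\end{seclem}
\begin{IEEEproof}
Let $\chi_T$ be smooth cutoffs supported in $[0,T]$, equal to one on $[1,T-1]$, and bounded in $C^1$ uniformly in $T$. Consider the excursion generated by $\chi_Tp$. By~\eqref{eq:FM}, its state is within $Ce^{-\lambda t}$ of the periodic state on $[0,T-1]$, and it decays exponentially afterwards. Its port variables therefore differ from $\chi_T(u,y)$ by $O(1)$ in $H^1$. By~\eqref{eq:bound},
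\begin{align*}
\ip{\chi_Tu}{\chi_Ty}_\mu\ge-C\sqrt T.
\end{align*}
For each $\tau$, the quantity $T^{-1}\ip{\chi_Tu}{\chi_Ty}_\tau$ tends to $[u,y]_\tau$, and it is bounded uniformly in $\tau$ and $T$. Dominated convergence proves the claim.
\end{IEEEproof}

\begin{seclem}\label{lem:null}
Let a regular device be $\mu$-passive.
\begin{itemize}
\item[(a)] The transfer matrix $\hat\cS(s)$ of the linearization of $\cS$ at zero has norm at most one for $\re s\ge0$.
\item[(b)] Every real trigonometric polynomial $q$ with frequencies in $Z_\mu$ satisfies $\av|\cS q|^2\le\av|q|^2$.
\end{itemize}
\end{seclem}
\begin{IEEEproof}
The variational equation along a bounded solution inherits~\eqref{eq:FM}. It defines a linear operator $\cS'_p$ obeying~\eqref{eq:S}. For bounded $p,q$,
\begin{align}\label{eq:taylor}
\cS(p+\alpha q)=\cS p+\alpha\cS'_pq+O(\alpha^2)
\end{align}
uniformly in time. Indeed, the state remainder is a bounded solution of the exponentially stable variational equation with forcing $O(\alpha^2)$. By Lemma~\ref{lem:per}, smooth periodic signals satisfy
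\begin{align}\label{eq:percontr}
[\cS p,\cS p]_\mu\le[p,p]_\mu.
\end{align}
All Fourier terms on the left are nonnegative, so any of them may be discarded.

(a) Take a sinusoid $p$ of amplitude $\alpha$ and frequency $\omega\notin Z_\mu\cup\{0\}$. Keep only the frequencies $\pm\omega$ in~\eqref{eq:percontr} and let $\alpha\to0$. This shows that $\hat\cS(j\omega)$ has norm at most one. Such $\omega$ are dense, and $\hat\cS$ is proper and stable by~\eqref{eq:FM}. The maximum principle gives (a).

(b) Fix $\theta\in[0,1]$, let $\nu=2\pi/(kP_0)$ with an integer $k\ge3$, and take $p=\theta q+\alpha\cos(\nu t)q$. By~\eqref{eq:per},
\begin{align*}
[p,p]_\mu=\tfrac12\alpha^2\psi_\mu(\nu)\av|q|^2,\qquad\psi_\mu(\nu)>0.
\end{align*}
By shift invariance, $\cS(\theta q)$ and $\cS'_{\theta q}q$ have frequencies in $Z_\mu$, whereas $\cS'_{\theta q}(\cos(\nu t)q)$ has frequencies in $\pm\nu+Z_\mu$. Keep only the latter frequencies in~\eqref{eq:percontr} and let $\alpha\to0$. We obtain
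\begin{align*}
\av|\cS'_{\theta q}(\cos(\nu t)q)|^2\le\tfrac12\av|q|^2.
\end{align*}
The exponential memory bound gives $\cS'_{\theta q}(\cos(\nu t)q)=\cos(\nu t)\cS'_{\theta q}q+O(\nu)$ uniformly in $t$. Letting $k\to\infty$ yields $\av|\cS'_{\theta q}q|^2\le\av|q|^2$. Since $\cS q=\int_0^1\cS'_{\theta q}q\,d\theta$, (b) follows.
\end{IEEEproof}

By (a) and~\eqref{eq:scat}, a linear regular device that is $\mu$-passive for one $\mu$ is $\mu$-passive for all $\mu$. The distinctions studied here are thus nonlinear effects.

\begin{secthm}\label{thm:almost}
Let a regular device be $\mu$-passive. For every $\eta>0$ there is $C_\eta$ such that all excursions satisfy
\begin{align}\label{eq:almost}
\ip uy_\infty\ge-\eta\|p\|_{H^1}^2-C_\eta\|p\|_\mu^2.
\end{align}
\end{secthm}
\begin{IEEEproof}
By~\eqref{eq:scat} for $\delta_\infty$ and Young's inequality, it suffices to prove, for every $\eta>0$,
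\begin{align}\label{eq:almost2}
\|\cS p\|\le\|p\|+\eta\|p\|_{H^1}+C_\eta\|p\|_\mu.
\end{align}
If $Z_\mu=\emptyset$, then $\|p\|\le C\|p\|_\mu$ and this is immediate.

Otherwise, fix $\Omega>0$ and let $Z=Z_\mu\cap[-\Omega-1,\Omega+1]$ have $n_\Omega$ elements. Take $0<\rho<\min\{1,\pi/P_0\}$. Let $p_1$ be the part of $p$ with frequencies within $\rho$ of $Z$. The weight $\psi_\mu$ is bounded away from zero on the rest of $[-\Omega,\Omega]$, so
\begin{align}\label{eq:split}
\|p-p_1\|\le\Omega^{-1}\|\dot p\|+C_{\Omega,\rho}\|p\|_\mu.
\end{align}
Write $p_1(t)=\sum_{\zeta\in Z}c_\zeta(t)e^{j\zeta t}$, where $c_\zeta$ has frequencies in $[-\rho,\rho]$ and $\sum\|c_\zeta\|^2=\|p_1\|^2$. Freezing the coefficients at time $\sigma$ gives the real trigonometric polynomial
\begin{align*}
q_\sigma(t)=\sum_{\zeta\in Z}c_\zeta(\sigma)e^{j\zeta t}.
\end{align*}
For fixed $a$, the $L^2(d\sigma)$ norm of $p_1(\sigma+a)-q_\sigma(\sigma+a)$ is at most
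\begin{align}\label{eq:freeze}
\sum_\zeta\|c_\zeta(\cdot+a)-c_\zeta\|\le|a|\rho\sqrt{n_\Omega}\,\|p_1\|.
\end{align}

Now use the $L^2$ norm on $(\sigma,\theta)\in\bR\times[0,P_0]$ with measure $d\sigma\,d\theta/P_0$. The function $(\cS p_1)(\sigma+\theta)$ has norm $\|\cS p_1\|$. By Lemma~\ref{lem:null}(b) and Parseval's identity, $(\cS q_\sigma)(\sigma+\theta)$ has norm at most $\|p_1\|$. By~\eqref{eq:S}, \eqref{eq:freeze}, and Minkowski's inequality, their difference has norm at most $C\rho\sqrt{n_\Omega}\|p_1\|$. Hence
\begin{align*}
\|\cS p\|\le(1+C\rho\sqrt{n_\Omega})\|p\|+C\|p-p_1\|,
\end{align*}
with $C$ independent of $\Omega$ and $\rho$. Choose $\Omega$ large and then $\rho$ small. Together with~\eqref{eq:split}, this proves~\eqref{eq:almost2}.
\end{IEEEproof}

\subsection{Lag Passivity for Different Measures}
No instance of lag passivity implies another. To prove this, we build a device that moves energy between two frequencies at an exchange rate that is neutral for one weight and active for the other.

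\begin{secthm}\label{thm:sep}
For any distinct $\mu,\mu'\in\cM$, there is a regular input-affine device with $m=1$ that is $\mu$-passive and not $\mu'$-passive.
\end{secthm}
\begin{IEEEproof}
\emph{Construction.} The ratio $\psi_{\mu'}/\psi_\mu$ is continuous and nonconstant on $(0,\infty)\setminus Z_\mu$. Choose rational $\omega_1,\omega_2$ in this set such that, with $a_i=1/\psi_\mu(\omega_i)$,
\begin{align*}
g:=a_2\psi_{\mu'}(\omega_2)-a_1\psi_{\mu'}(\omega_1)>0.
\end{align*}
Fix $\eta>0$ with $\eta(\psi_{\mu'}(\omega_1)+\psi_{\mu'}(\omega_2))<g/8$. For small $\sigma>0$, introduce the stable filters
\begin{align*}
A_i(s)=\frac{2\sigma s}{s^2+2\sigma s+\omega_i^2},\qquad i=1,2.
\end{align*}
Let $\sat$ be smooth, nondecreasing, and $1$-Lipschitz, with $\sat y=y$ on $[-1,1]$ and $|\sat y|\le2$. For a scalar signal $y$, put $w=\sat y$, $e=y-w$, $w_i=A_iw$, and
\begin{align*}
\cN_0y&=a_1A_1(w_1w_2^2)-a_2A_2(w_2w_1^2),\\
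\cN y&=\eta y+\gamma e+\gamma\sum_{i=1}^2(A_i-A_i^2)y+\cN_0y.
\end{align*}
We choose $\gamma$ large and then $\sigma$ small. The device is
\begin{align}\label{eq:sepdev}
\dot y=u-\cN y.
\end{align}

The impulse response of $A_i$ is within $O(\sigma)$ in $L^1$ of $2\sigma e^{-\sigma t}\cos(\omega_it)1_{t>0}$. For small $\sigma$ its $L^1$ norm is therefore at most $3$, and $|w_i|\le6$ on solutions bounded on $\bR$. In the state equations, multiply the two cubic monomials by a smooth compactly supported function equal to one on $[-6,6]^2$. This leaves those solutions unchanged and makes $\cN$ a cascade of stable linear filters and smooth globally Lipschitz maps.

A weighted sum $V$ of quadratic norms of the filter state differences satisfies $\dot V\le-\lambda V+C|\Delta y|$ almost everywhere. With $u=p-Ky$, we also have
\begin{align*}
\tfrac{d}{dt}|\Delta y|\le-(K-C)|\Delta y|+CV+|\Delta p|.
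\end{align*}
For large $K$, these inequalities give~\eqref{eq:FM}. Thus~\eqref{eq:sepdev} is regular. Since $\ip{\dot y}{y}_\mu=0$ on excursions, it is $\mu$-passive if $\ip{y}{\cN y}_\mu\ge0$ for all $y\in H^1$.

\emph{The device is $\mu$-passive.} Below, $C$ is independent of $\sigma$, $\gamma$, and $y$, and $o(1)$ tends to zero with $\sigma$, uniformly in $y$. Pointwise inequalities for $D_\tau$ give
\begin{align}\label{eq:leib}
\|ab\|_\mu\le\sup|a|\,\|b\|_\mu+\sup|b|\,\|a\|_\mu.
\end{align}
They also give $\ip we_\mu\ge0$, because $w$ and $e$ are nondecreasing functions of $y$ vanishing at zero. Hence $\|w\|_\mu\le\|y\|_\mu$ and $\ip ye_\mu\ge\|e\|_\mu^2$. A convolution operator is bounded in $\|\cdot\|_\mu$, and in the supremum norm, by the $L^1$ norm of its kernel.

Approximate $e^{-t}1_{t>0}$ in $L^1$ by real band-limited Schwartz functions, rescale them by $\sigma$, and modulate them by $2\cos\omega_it$. Improving the approximation slowly as $\sigma\to0$, we obtain convolution operators $B_i$ whose kernels are within $o(1)$ of those of $A_i$ in $L^1$, and whose frequency supports shrink to $\{\pm\omega_i\}$. Put $b_i=B_iw$. Then
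\begin{align*}
\sup|w_i-b_i|=o(1),\qquad\|w_i-b_i\|_\mu\le o(1)\|y\|_\mu.
\end{align*}
On the frequency support of $b_i$ we have $\psi_\mu=1/a_i+o(1)$, so $\|b_i\|\le C\|y\|_\mu$. Using~\eqref{eq:leib} and then Plancherel's identity,
\begin{align*}
a_1\ip{w_1}{w_1w_2^2}_\mu&=a_1\ip{b_1}{b_1b_2^2}_\mu+o(1)\|y\|_\mu^2\\
&=\int_\bR b_1^2b_2^2+o(1)\|y\|_\mu^2.
\end{align*}
The same identity holds with the indices exchanged, and the two integrals cancel in $\cN_0$. The adjoint of $A_i$ satisfies $A_i^*y=w_i+A_ie+(A_i^*-A_i)y$, and both cubic terms have $\mu$-seminorm at most $C\|y\|_\mu$. Therefore
\begin{align*}
|\ip{y}{\cN_0y}_\mu|\le{}&o(1)\|y\|_\mu^2+C\|y\|_\mu\|e\|_\mu\\
&+C\|y\|_\mu\sum_i\|(A_i^*-A_i)y\|_\mu.
\end{align*}
For $\omega\ne0$, $A_i(j\omega)$ has the form $1/(1+j\xi)$ with real $\xi$. Thus $\re(A_i-A_i^2)=|A_i^*-A_i|^2/2$ on the imaginary axis. The other terms of $\cN$ consequently contribute at least
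\begin{align*}
\eta\|y\|_\mu^2+\gamma\|e\|_\mu^2+\frac\gamma2\sum_i\|(A_i^*-A_i)y\|_\mu^2.
\end{align*}
By Young's inequality, there is a fixed $\gamma$ for which $\ip y{\cN y}_\mu\ge0$ for all small $\sigma$.

\emph{The device is not $\mu'$-passive.} Take the periodic solution with $y=(\cos\omega_1t+\cos\omega_2t)/2$. Here $e=0$. As $\sigma\to0$, $A_i(j\omega)$ tends to one at $\pm\omega_i$ and to zero elsewhere. Hence the trigonometric polynomial $\cN y$ tends to
\begin{align*}
\eta y+(a_1\cos\omega_1t-a_2\cos\omega_2t)/16.
\end{align*}
It follows that
\begin{align*}
8[u,y]_{\mu'}\to\eta\big(\psi_{\mu'}(\omega_1)+\psi_{\mu'}(\omega_2)\big)-g/8<0.
\end{align*}
For small $\sigma$, Lemma~\ref{lem:per} excludes $\mu'$-passivity.
\end{IEEEproof}

\section{Lag Passivity and Stability of Interconnections}\label{sec:net}
\subsection{Lag Passivity Implies Stability}
The definition of $\mu$-passivity concerns whole excursions and supplies no Lyapunov function. We therefore estimate the solutions that already converge, and deduce that the region of attraction is both open and closed.

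\begin{secthm}\label{thm:suff}
If a regular device is lag passive, then the origin of its interconnection with any admissible network is globally asymptotically stable.
\end{secthm}
\begin{IEEEproof}
Let the device be $\mu$-passive and put $X=(x,z)$. The closed loop is globally Lipschitz. The signals $X,u,y,p$ and their time derivatives are bounded by $C|X|$. Since $p=y-G(z,y)$, inequality~\eqref{eq:N} implies, for some $\varepsilon_1>0$,
\begin{align}\label{eq:N2}
\int_s^t\big(\Delta u^\top\Delta y+\varepsilon_1|\Delta p|^2\big)\le c|\Delta z(s)|^2.
\end{align}

\emph{Step 1: local stability.} Suppose that the linearized closed loop has a complex solution $e^{st}(x_0,z_0)$ with $\re s\ge0$ and port amplitudes $u_0,y_0$. Lemma~\ref{lem:null}(a) gives $|u_0-y_0|\le|u_0+y_0|$, that is, $\re u_0^*y_0\ge0$. The linearized network inherits~\eqref{eq:N}. Applying it to the real and imaginary parts gives
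\begin{align*}
\big(\re u_0^*y_0+\varepsilon|z_0|^2+\varepsilon|y_0|^2\big)\int_0^te^{2\sigma\re s}d\sigma\le c|z_0|^2
\end{align*}
for all $t\ge0$. Thus $z_0=0$ and $y_0=0$, whence $u_0=0$. The linearization of~\eqref{eq:FM} now gives $x_0=0$.

The origin is therefore locally exponentially stable. Its region of attraction ${\cal B}$ is open, and solutions starting in ${\cal B}$ have $E:=\int_0^\infty|X|^2<\infty$.

\emph{Step 2: a uniform bound on $E$.} Fix $r>0$ and consider all solutions with $X(0)\in{\cal B}$ and $|X(0)|\le r$. Call a quantity \emph{negligible} if, for every $\eta>0$, it is bounded above by $C_{\eta,r}+\eta E$, uniformly over these solutions. By Gr\"onwall's inequality,
\begin{align*}
I(T):=\int_0^T|X|^2\le C_{T,r}.
\end{align*}
Hence $\int_0^\infty\beta|X|^2$ is negligible for any fixed bounded weight $\beta(t)\ge0$ tending to zero. Also, $|\dot X|\le C|X|$ gives $\sup_{[0,T]}|X|^2\le CI(T)$ for $T\ge1$.

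Let $\chi$ be a smooth cutoff, zero for $t\le0$ and one for $t\ge1$. Put $(\bar u,\bar y,\bar p)=\chi(u,y,p)$, extended by zero. These signals have squared $H^1$ norms at most $CE$. For $0<\tau<\infty$, apply~\eqref{eq:N2} on $[1,\infty)$ to the solution and its shift by $\tau$. After normalization, the boundary term is $c|D_\tau z(1)|^2\le CI(1+\tau)$. For $a=\bar u,\bar y,\bar p$, we also have
\begin{align*}
\int_{-\infty}^1|D_\tau a|^2\le C\|a\|_{H^1(0,1+\tau)}^2\le CI(1+\tau).
\end{align*}
Consequently, with $C$ independent of $\tau$,
\begin{align}\label{eq:loadlag}
\ip{\bar u}{\bar y}_\tau+\varepsilon_1\ip{\bar p}{\bar p}_\tau\le CI(1+\tau).
\end{align}
This extends to $\tau=0$ by continuity. Comparison with the zero solution gives
\begin{align}\label{eq:loadinf}
\ip{\bar u}{\bar y}_\infty+\varepsilon_1\|\bar p\|^2\le CI(1).
\end{align}
Furthermore, $\int_{[0,\infty)}I(1+\tau)\mu(d\tau)=\int_0^\infty\beta|X|^2$, where $\beta(t)=\mu(\{\tau<\infty:\tau\ge t-1\})$ tends to zero. Integration of~\eqref{eq:loadlag} and~\eqref{eq:loadinf} therefore shows that
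\begin{align}\label{eq:loadmu}
\ip{\bar u}{\bar y}_\mu+\varepsilon_1\|\bar p\|_\mu^2\quad\text{is negligible.}
\end{align}

Let $(\tilde x,\tilde u,\tilde y)$ be the excursion generated by $\bar p$, and put $e=\bar y-\tilde y=\tilde u-\bar u$. Since $\bar p=p$ for $t\ge1$, \eqref{eq:FM} gives $|x-\tilde x|\le C_re^{-\lambda t}$. The derivative bounds in Definition~\ref{def:reg} imply
\begin{align*}
|e(t)|+|\dot e(t)|\le C_re^{-\lambda t}(1+|X(t)|),\qquad t\ge0,
\end{align*}
while $e=0$ for $t\le0$. Thus $\|e\|_{H^1}^2$ is negligible. By~\eqref{eq:bound} and Young's inequality, so is
\begin{align*}
\sup_{\tau\in[0,\infty]}|\ip{\tilde u}{\tilde y}_\tau-\ip{\bar u}{\bar y}_\tau|.
\end{align*}
Since $\ip{\tilde u}{\tilde y}_\mu\ge0$, \eqref{eq:loadmu} shows that $\|\bar p\|_\mu^2$ is negligible. Theorem~\ref{thm:almost} then shows that $-\ip{\tilde u}{\tilde y}_\infty$ is negligible. By~\eqref{eq:loadinf}, $\|\bar p\|^2$ is negligible as well.

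Finally, compare with the zero solution in~\eqref{eq:FM} to bound $x$, and hence $y$ and $u$, in $L^2$. Do the same in~\eqref{eq:N} to bound $z$. This gives $E\le C_r+C\|\bar p\|^2$. So $E$ itself is negligible, and $\eta=1/2$ yields $E\le C_r$.

\emph{Step 3: global attraction.} Suppose that $X_k(0)\in{\cal B}$ converges to $X(0)$. By Step~2, continuous dependence, and Fatou's lemma, $X\in L^2(0,\infty)$. This solution enters every neighborhood of the origin, so $X(0)\in{\cal B}$. Thus ${\cal B}$ is nonempty, open, and closed, and it is the whole state space.
\end{IEEEproof}

\subsection{Absence of Oscillations Implies Lag Passivity}
Regularity is not assumed in this subsection. We first show that a device that is not lag passive has one periodic solution that is active at all lags simultaneously.

\begin{seclem}\label{lem:orbit}
Suppose that the linearization of~\eqref{eq:sys} at the origin is stabilizable and that the device is not lag passive. Then it has a smooth periodic solution, with period $P$ and port variables $(U,Y)$, such that
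\begin{align}\label{eq:active}
P[U,Y]_\tau\le-1\qquad\text{for }\tau\in(0,P/2]\cup\{\infty\}.
\end{align}
\end{seclem}
\begin{IEEEproof}
\emph{Step 1: separation.} In $C[0,\infty]$, take the convex hull of the functions $\tau\mapsto\ip uy_\tau$ generated by excursions. Suppose that it missed the open cone of everywhere negative functions. The Hahn--Banach and Riesz theorems would then give a nonzero nonnegative measure with nonnegative integral on the hull. After normalization, this contradicts the hypothesis. Hence some finite convex combination of these functions is everywhere negative. By compactness and~\eqref{eq:bound}, this persists under small changes of the weights and small $H^1$ changes of the port variables.

\emph{Step 2: smoothing.} Choose $K_0$ such that $\dot x=f(x,q+K_0x)$ has a Hurwitz linearization, and put $q=u-K_0x$. Near $(x,q)=(0,0)$, this system is contracting in a quadratic norm. A given excursion lies well inside that neighborhood outside a compact time interval. Use contraction outside the interval and Gr\"onwall's inequality inside it. We obtain $\rho,C,\lambda>0$ such that any other solution with
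\begin{align}\label{eq:near}
|\Delta x(s)|+\sup_{t\ge s}|\Delta q(t)|\le\rho
\end{align}
exists on $[s,\infty)$ and satisfies~\eqref{eq:FM} relative to the excursion, with $q$ in place of $p$.

Approximate $q$ in $H^1$ by smooth compactly supported inputs, and start their solutions from rest. Letting $s\to-\infty$ in the estimate shows that their states converge to $x$ uniformly and in $L^2$. The state equation then gives $H^1$ convergence of the states and of the port variables.

After time shifts, we may thus assume that all selected excursions are at rest for $t\le0$ and have smooth inputs $q_i$ supported in a common interval $(0,T_0)$. Let $B$ bound the $L^2$ norms of their port variables. Make the weights rational and repeat the excursions sufficiently often. This leaves $B$ unchanged and gives a list of $N$ excursions with
\begin{align}\label{eq:sum}
\sum_{i=1}^N\ip{u_i}{y_i}_\tau\le-2B^2-2\qquad(0\le\tau\le\infty).
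\end{align}

\emph{Step 3: concatenation.} For large $L$, set
\begin{align*}
t_i=2^iL\ \ (1\le i\le N),\quad P=2^{N+1}L,\quad t_{N+1}=t_1+P.
\end{align*}
The differences $t_k-t_i$, for distinct $i,k\le N$, are pairwise distinct multiples of $L$ modulo $P$. Apply $q_i(t-t_i)$ on $[t_i,t_{i+1}]$, and take common constants in Step~2 for the $N$ excursions. If $|x(t_i)|\le\rho$, then on this interval
\begin{align}\label{eq:shadow}
|x(t)-x_i(t-t_i)|\le Ce^{-\lambda(t-t_i)}|x(t_i)|.
\end{align}
In particular, $x(t_{i+1})\to0$ as $L\to\infty$, uniformly in $x(t_i)$. For large $L$, Brouwer's theorem gives a smooth $P$-periodic solution, and $\max_i|x(t_i)|\to0$. By~\eqref{eq:shadow} and the state equation, its port variables $(U,Y)$ differ from $(u_i,y_i)(\cdot-t_i)$ by $o(1)$ in $H^1(t_i,t_{i+1})$.

\emph{Step 4: the lags.} Multiply $(u_i,y_i)$ by a smooth cutoff with values in $[0,1]$. We obtain $(a_i,b_i)$, supported in $[0,T_1]$ with $T_1\ge2$, and arbitrarily close to $(u_i,y_i)$ in $H^1$. Take $L>2T_1$, and let $(a,b)$ be the $P$-periodic train of these pulses placed at the times $t_i$.

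For $0<\tau\le T_1$ and for $\tau=\infty$, different pulses do not interact, and $P[a,b]_\tau=\sum_i\ip{a_i}{b_i}_\tau$. For $T_1<\tau\le P/2$, pulses $i$ and $k$ interact only if $\tau$ is within $T_1$ of $t_k-t_i$ modulo $P$. This occurs for at most one ordered pair, and never with $i=k$. Since $\tau^{-2}+1/2\le1$, in all cases
\begin{align*}
P[a,b]_\tau\le\sum_i\ip{a_i}{b_i}_\tau+2B^2.
\end{align*}
The form $P[\cdot,\cdot]_\tau$ satisfies~\eqref{eq:bound} with $H^1$ norms over one period, and these norms remain bounded as $L\to\infty$. Choose the cutoff error small and then $L$ large. Now~\eqref{eq:sum} gives~\eqref{eq:active}.
\end{IEEEproof}

To turn this solution into an oscillation, we need a smooth version of the monotone extension argument of Minty~\cite{Minty}.

\begin{seclem}\label{lem:ext}
Let $\Gamma\subset\bR^k$ be the disjoint union of a smoothly embedded circle and a point. Every smooth strongly monotone map $R:\Gamma\to\bR^k$ has a smooth strongly monotone extension to $\bR^k$ with bounded derivative.
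\end{seclem}
\begin{IEEEproof}
The map $R$ is Lipschitz, so $T={\rm id}-\eta R$ has Lipschitz constant less than one for small $\eta>0$. On a thin tubular neighborhood $O$ of $\Gamma$, the nearest-point projection $\pi$ is smooth and has Lipschitz constant arbitrarily close to one~\cite[Theorem~4.8]{Federer}. Thus $T\circ\pi$ has a Lipschitz constant $\kappa<1$ on $O$. Kirszbraun's theorem~\cite{Kirszbraun} extends it to a map $T_1$ on $\bR^k$ with the same constant.

Let $T_2$ be a mollification of $T_1$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in $O$, and equal to one near $\Gamma$. The map $T_3=\chi T_1+(1-\chi)T_2$ is smooth and equals $T$ on $\Gamma$. Its derivative has norm at most $\kappa+\sup|\nabla\chi|\sup|T_1-T_2|$, which is less than one for a fine mollification. The required extension is $({\rm id}-T_3)/\eta$.
\end{IEEEproof}

\begin{secthm}\label{thm:nec}
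Suppose that a device has a stabilizable linearization and is not lag passive. Then:
\begin{itemize}
\item[(a)] Its interconnection with some monotone circuit has a nonconstant periodic solution.
\item[(b)] For every sufficiently large $N$, the interconnection of $N$ copies with some memoryless monotone circuit has a nonconstant periodic solution.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
Take $(U,Y)$ from Lemma~\ref{lem:orbit} and put $V=-U$. Let $\Theta$ consist of the circle $\bR/P\bZ$ and an extra point $*$ representing the equilibrium. Use the arc distance $d$ on the circle and set $d(t,*)=1$. All signals take the value zero at $*$, and time shifts fix $*$. For $t,s\in\Theta$, write $\Delta Y=Y(t)-Y(s)$ and $d=d(t,s)$. By~\eqref{eq:active}, there is $\kappa>0$ such that the average of $\Delta V^\top\Delta Y$ over simultaneous shifts of $t$ and $s$ is at least $\kappa d^2$.

With $\omega=2\pi/P$ and $\ell\ge1$, define
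\begin{align*}
\phi(t)=(1,\cos\omega t,\sin\omega t,\dots,\cos\ell\omega t,\sin\ell\omega t)^\top,
\end{align*}
and $\phi(*)=0$. Then $\dot\phi=J\phi$ for a skew-symmetric $J$ with $e^{JP}=I$. The Fourier sums of $V$ and $Y$ are linear in $\phi$ and converge in $C^1$. For large $\ell$, there is therefore a symmetric $Q$ such that
\begin{align}\label{eq:Q}
|\Delta V^\top\Delta Y-\Delta\phi^\top Q\Delta\phi|\le\kappa d^2/4
\end{align}
for all $t,s\in\Theta$. Put $Q(\theta)=e^{-J\theta}Qe^{J\theta}$ and let $\bar Q$ be its mean. Averaging~\eqref{eq:Q} over simultaneous shifts gives
\begin{align}\label{eq:Qbar}
\Delta\phi^\top\bar Q\Delta\phi\ge3\kappa d^2/4.
\end{align}

(a) Define the symmetric matrix $W=P^{-1}\int_0^P\theta Q(\theta)\,d\theta$. Since $Q'(\theta)=Q(\theta)J-JQ(\theta)$, integration by parts gives $WJ-JW=Q-\bar Q$. Choose $\beta$ such that $M=2W+\beta I\succ0$. As $J$ is skew-symmetric,
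\begin{align*}
\xi^\top MJ\xi=\xi^\top(Q-\bar Q)\xi\qquad\text{for all }\xi.
\end{align*}
The set $\Gamma=\{(\phi(t),Y(t)):t\in\Theta\}$ is an embedded circle together with the origin. Define on it
\begin{align*}
R(\phi(t),Y(t))=(-MJ\phi(t),V(t)).
\end{align*}
Then $R(0)=0$. By~\eqref{eq:Q} and~\eqref{eq:Qbar},
\begin{align*}
\Delta R^\top\Delta(\phi,Y)&=\Delta V^\top\Delta Y-\Delta\phi^\top(Q-\bar Q)\Delta\phi\\
&\ge\kappa d^2/2.
\end{align*}
Since $|\Delta(\phi,Y)|\le Cd$, the map $R$ is strongly monotone. Lemma~\ref{lem:ext} extends it to the resistor of a monotone circuit~\eqref{eq:circuit}. With input $Y$, this circuit has the solution $z=\phi$ and the output $v=-U$. Together with the periodic solution of the device, this proves (a).

(b) Let $N>2\ell$. Stack the signals $Y(t+kP/N)$, $0\le k<N$, into ${\bf Y}(t)$, and define ${\bf V}$ likewise. The entries of $Q(\theta)$ are trigonometric polynomials of degree at most $2\ell$, so $N^{-1}\sum_kQ(kP/N)=\bar Q$. By~\eqref{eq:Q} and~\eqref{eq:Qbar},
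\begin{align*}
\Delta{\bf V}^\top\Delta{\bf Y}\ge N\kappa d^2/2.
\end{align*}
Both differences are bounded by $Cd$, so $|\Delta{\bf Y}|$ is comparable to $d$. Hence ${\bf Y}(\Theta)$ is an embedded circle together with the origin, and ${\bf Y}(t)\mapsto{\bf V}(t)$ is smooth and strongly monotone. Its extension by Lemma~\ref{lem:ext} is a memoryless circuit that sustains the $N$ shifted copies of the periodic solution.
\end{IEEEproof}

\subsection{Classification of Plug-and-Play Families}
The two directions combine into an exact condition for one device.

\begin{secthm}\label{thm:single}
For a regular device, the following are equivalent:
\begin{itemize}
\item[(a)] Its interconnection with every admissible network is globally asymptotically stable at the origin.
\item[(b)] No interconnection with a monotone circuit has a nonconstant periodic solution.
\item[(c)] It is $\mu$-passive for some $\mu\in\cM$.
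\end{itemize}
\end{secthm}
\begin{IEEEproof}
Monotone circuits are admissible, so (a) implies (b). A regular device has a stabilizable linearization, so Theorem~\ref{thm:nec}(a) shows that (b) implies (c). Theorem~\ref{thm:suff} shows that (c) implies (a).
\end{IEEEproof}

Several devices are connected to a network by stacking their states and ports. We call the stacked device their \emph{direct sum}. A direct sum of regular devices is regular, with block-diagonal $K$.

\begin{secdefn}
A family $\cF$ of regular devices is \emph{plug-and-play} if every finite direct sum of its members, with repetitions allowed, is globally asymptotically stable at the origin with every admissible network. For $\mu\in\cM$, let $\cP_\mu$ be the family of all regular $\mu$-passive devices. \red
\end{secdefn}

\begin{secthm}\label{thm:class}
For a family $\cF$ of regular devices, the following are equivalent:
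\begin{itemize}
\item[(a)] $\cF$ is plug-and-play.
\item[(b)] No finite direct sum of its members, with repetitions allowed, has a nonconstant periodic solution with a memoryless monotone circuit.
\item[(c)] $\cF\subset\cP_\mu$ for some $\mu\in\cM$.
\end{itemize}
Moreover, $\mu\mapsto\cP_\mu$ is a bijection from $\cM$ onto the plug-and-play families that are maximal under inclusion.
\end{secthm}
\begin{IEEEproof}
For a device $\Sigma$, let $\cM(\Sigma)$ be the set of $\mu$ for which it is $\mu$-passive. This set is weak-$*$ closed, because $\tau\mapsto\ip uy_\tau$ is continuous. Supplies add under direct sums, and any summand can stay at rest. Therefore
\begin{align}\label{eq:cap}
\cM(\Sigma_1\oplus\dots\oplus\Sigma_k)=\bigcap_{i=1}^k\cM(\Sigma_i).
\end{align}
Thus (c) implies (a) by Theorem~\ref{thm:suff}, and (a) clearly implies (b). If (c) fails, compactness of $\cM$ gives finitely many members for which~\eqref{eq:cap} is empty. Theorem~\ref{thm:nec}(b), applied to their direct sum, shows that (b) fails.

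Each $\cP_\mu$ is now known to be plug-and-play, and each plug-and-play family lies in some $\cP_{\mu'}$. By Theorem~\ref{thm:sep}, $\cP_\mu\subset\cP_{\mu'}$ only if $\mu=\mu'$. Hence the families $\cP_\mu$ are distinct and are exactly the maximal ones.
\end{IEEEproof}

\begin{secrem}
The proof that (b) implies (c) uses only stabilizable linearizations. Also, $\cF$ may contain one plant at all of its operating points. If copies of that plant are to work together at arbitrary operating points, the measure $\mu$ can therefore be chosen independently of the equilibrium. \red
\end{secrem}

Even for a single multiport device, no proper closed subset of $\cM$ suffices.

\begin{seccor}
For every weak-$*$ closed set $\cM_0\subsetneq\cM$, there is a regular input-affine device that is globally asymptotically stable with every admissible network but is $\mu'$-passive for no $\mu'\in\cM_0$. In particular, Krasovskii passivity, shifted passivity, and the mixtures $\theta\delta_0+(1-\theta)\delta_\infty$ do not cover all such devices.
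\end{seccor}
\begin{IEEEproof}
Choose $\mu\notin\cM_0$. For each $\mu'\in\cM_0$, Theorem~\ref{thm:sep} gives an input-affine $\Sigma\in\cP_\mu$ with $\mu'\notin\cM(\Sigma)$. Finitely many of the open sets $\cM\setminus\cM(\Sigma)$ cover $\cM_0$. Take the corresponding direct sum and apply~\eqref{eq:cap} and Theorem~\ref{thm:suff}.
\end{IEEEproof}

\section{Example}\label{sec:ex}
Let $\varphi(s)=s+(1-\cos s)/2$, so that $1/2\le\varphi'\le3/2$. Consider a nonlinear capacitor and an integrator with a nonlinear actuator:
\begin{align*}
\Sigma_S&:\quad\dot x=u,\quad y=\varphi(x),\\
\Sigma_K&:\quad\dot x=\varphi^{-1}(u),\quad y=x.
\end{align*}
Both are regular with $K=1$. The first is shifted passive with $S_S=\int_0^x\varphi$. The second is Krasovskii passive with $S_K=\int_0^u\varphi^{-1}$. Any number of copies of either one is therefore globally asymptotically stable with every admissible network.

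Each of them admits only one measure. To see this, fix $\omega>0$ and let $\xi=\cos\omega t+\sin2\omega t$. Then
\begin{align*}
\xi^2=1+\sin\omega t+\tfrac12\cos2\omega t+\sin3\omega t-\tfrac12\cos4\omega t,
\end{align*}
and $\varphi(\alpha\xi)=\alpha\xi+\alpha^2\xi^2/4+O(\alpha^4)$ in $C^1$.

For $\Sigma_S$, the periodic solution $x=\alpha\xi$ gives
\begin{align*}
[u,y]_\mu=\frac{\alpha^3\omega}{8}\big(\psi_\mu(2\omega)-\psi_\mu(\omega)\big)+O(\alpha^5).
\end{align*}
Since $\alpha$ can have either sign, Lemma~\ref{lem:per} shows that $\mu$-passivity requires $\psi_\mu(2\omega)=\psi_\mu(\omega)$ for all $\omega$. Continuity at zero makes $\psi_\mu$ constant, so $\mu=\delta_\infty$.

For $\Sigma_K$, the zero-mean periodic solution with $\dot x=\alpha\xi$ gives
\begin{align*}
[u,y]_\mu=\frac{\alpha^3}{32\omega}\big(4\psi_\mu(\omega)-\psi_\mu(2\omega)\big)+O(\alpha^5).
\end{align*}
Now $\mu$-passivity requires $\psi_\mu(\omega)=4^{-k}\psi_\mu(2^k\omega)$ for all $k\ge1$. By~\eqref{eq:LK} and dominated convergence, the right side tends to $\mu(\{0\})\omega^2$. Thus $\mu=\delta_0$.

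By~\eqref{eq:cap}, $\Sigma_S\oplus\Sigma_K$ is not lag passive. Theorem~\ref{thm:nec} gives a two-port monotone circuit on which one $\Sigma_S$ and one $\Sigma_K$ oscillate. A rule that accepts each device if it is either Krasovskii or shifted passive is therefore unsafe, even for scalar devices.

The example also gives converse theorems for the two concepts of~\cite{KKS}. By Theorem~\ref{thm:class}, a regular device forms a plug-and-play family with $\Sigma_S$ if and only if it is shifted passive in the sense of~\eqref{eq:hard}. It forms one with $\Sigma_K$ if and only if it is Krasovskii passive in that sense.

\section{Conclusion}\label{sec:con}
For regular devices, lag passivity is necessary and sufficient for global asymptotic stability with all admissible networks. The maximal plug-and-play families are indexed by the probability measures on $[0,\infty]$. Krasovskii and shifted passivity correspond to the two endpoint masses, and the two families they define are incompatible.

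Two extensions remain open. The stability theorem uses global Lipschitz bounds and fading memory, so only the necessity theorem applies to general bilinear converter models with stabilizable linearizations. Also, the oscillating circuits may be nonreciprocal. Restricting the networks to reciprocal elements or to a fixed graph may allow larger families of devices.

\end{document}
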